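\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\Zm}{\mathbb{Z}_m}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\vol}{\mathbf{v}}
\newcommand{\dL}{d^{\mathrm{L}}}
\newcommand{\tO}{\widetilde{O}}

\title{\textbf{On the Second Term in the Number of\\ Single-Error-Correcting Lee Codes}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix $m\ge2$ and $t\ge1$, and let $H$ be the sphere packing bound for $t$-Lee-error-correcting codes in $\Zm^n$. We show that in the upper bound $2^{(1+o(1))H}$ on the number of these codes, the term $o(1)$ can be taken exponentially small in $n$. For $t=1$, $m\ge5$ and the lengths at which a perfect code exists, we determine the second term: the number of codes is $2^H\exp\big((\frac12+o(1))(m/2)^n\big)$. For the same parameters, almost every code consists of a subset of an almost perfect code and $(\frac12+o(1))(m/2)^n$ further words. For binary single-error-correcting codes of length $n=2^r-1$ we obtain the count $2^{H+2^{n/2+o(n)}}$. The proofs use a container algorithm whose cost is governed by the number of points that a packing leaves uncovered.
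\end{abstract}

\section{Introduction}

Counting the codes of a given minimum distance is closely tied to describing a typical code. The model result is due to Korshunov and Sapozhenko \cite{KS}: there are $(2\sqrt e+o(1))2^{2^{n-1}}$ binary codes of length $n$ and distance at least $2$. The main term counts the subsets of the two optimal codes, and the factor $\sqrt e$ accounts for a few words outside them. Much finer expansions are now available, also for codes of a given size \cite{JP,JPP}.

Less is known for codes that correct errors. Let $H$ denote the sphere packing bound. Answering a question of Sapozhenko, Balogh, Treglown and Wagner \cite{BTW} bounded the number of binary $t$-error-correcting codes by $2^{(1+o(1))H}$ for $t$ not too large. Dong, Mani and Zhao \cite{DMZ} extended this to all fixed alphabets and a much wider range of $t$, and Willenborg, Horlemann and Weger \cite{WHW} gave the corresponding bound in the Lee metric. When a perfect code exists, its subsets show that the leading term is correct. These results do not say how many further codes there are, or whether a typical code is close to a subset of a very good one. They rest on the container algorithm of Kleitman and Winston \cite{KW}, and for fixed $t$ the fingerprints used there are smaller than $H$ only by a power of $n$.

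In this paper we show that the second term is exponentially smaller than $H$, and we compute it for single errors over $\Zm$, $m\ge5$, at the lengths of perfect codes. Let $i_m(n,t)$ be the number of $t$-Lee-error-correcting codes in $\Zm^n$. For all fixed $m\ge2$ and $t\ge1$, Theorem \ref{thm:general} gives a constant $c>0$ such that
\[
i_m(n,t)\le 2^{(1+e^{-cn})H}
\]
for large $n$. Our main result, Theorem \ref{thm:main}, states that for fixed $m\ge5$
\begin{equation}\label{eq:main}
i_m(n,1)=2^{m^n/(2n+1)}\exp\left(\big(1+O(e^{-cn})\big)\frac{n}{2n+1}\Big(\frac m2\Big)^n\right)
\end{equation}
as $n$ runs through the lengths at which a perfect single-error-correcting code exists. The upper bound in \eqref{eq:main} holds for all lengths. In the setting of \eqref{eq:main} we also describe the typical code (Theorem \ref{thm:typical}). After the removal of $(\frac12+o(1))(m/2)^n$ words it lies in a code of size $H-o((m/2)^n)$, and substantially fewer removals do not suffice.

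For $m=2$, where the Lee and Hamming metrics agree, and $n=2^r-1$, we prove $i_2(n,1)=2^{H+2^{n/2+o(n)}}$. For binary codes of these lengths and of size $\lfloor\beta H\rfloor$ we find the second term asymptotically when $0<\beta<1/2$, and we show that its behaviour changes at $\beta=1/2$ (Corollary \ref{cor:binary}).

Our container algorithm scans the space in a random lexicographic order. Where a code tiles the space, a non-codeword is preceded by many conflicting codewords except with exponentially small probability, so the algorithm needs almost no information there. Near uncovered points it does need information, and the main difficulty is to keep this below the entropy that those points forfeit. Naming a point takes about $n$ bits, which is too much for a small defect. We therefore treat large clusters of defects by a variant of the Kleitman--Winston algorithm, and show that the mistakes caused by small defects can be contained and repaired cheaply. Encoding a solution by its unforced choices in a random order is an idea of Paturi, Pudl\'ak and Zane \cite{PPZ}. The summation over the words outside a container follows the treatment of defects in \cite{KS,JP}.

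The article is organized as follows. Section \ref{sec:pre} contains the geometric and probabilistic estimates, two of which are proved in the appendix. In Section \ref{sec:number} we construct the containers and count codes for any fixed $t$. Section \ref{sec:single} treats $t=1$, and Section \ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:pre}

The integers $m\ge2$ and $t\ge1$ are fixed and $n$ is sufficiently large. Implied constants may depend on $m$ and $t$, and so may the constant $c>0$, which can change from line to line. We write $f\gtrsim g$ for $g=O(f)$, and $\tO(g)$ for $O(g\log^{O(1)}n)$. Logarithms are natural unless a base is shown. We use the parameters
\[
\ell:=\lceil\log^2n\rceil,\qquad \Delta:=n^{2/3},\qquad \tau:=n^{3/4}.
\]
A set with at most $N$ elements has at most $(N+1)^a$ subsets of size at most $a$, and at most $(eN/a)^a$ such subsets if $0<a\le N$. Here $a$ need not be an integer.

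\subsection{Lee Metric Codes}

The \emph{Lee distance} $\dL(x,y)$ on $V:=\Zm^n$ is the least number of steps $\pm e_i$ that lead from $x$ to $y$. A shortest walk is a \emph{geodesic}, and its steps can be taken in any order. Let $B(X,r)$ be the set of points within distance $r$ of a point or set $X$, so that $|B(x,r)|\le(2n+1)^r$. We abbreviate
\[
B(X):=B(X,t),\qquad \vol:=|B(x)|=\Theta(n^t),\qquad H:=m^n/\vol .
\]
Let $G$ be the graph on $V$ in which $x$ and $y$ are adjacent if $1\le\dL(x,y)\le2t$, and let $N(X)$ be the set of nodes with a neighbour in $X$.

\begin{definition}
A \emph{$t$-Lee-error-correcting code}, or simply a \emph{code}, is an independent set of $G$. Equivalently, the balls $B(x)$ around its words are disjoint. We denote the number of codes by $i_m(n,t)$ and their maximum size by $A_m(n,2t+1)$. A code of size $H$ is \emph{perfect}.
\end{definition}

\begin{definition}
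The \emph{holes} of a set $F\subseteq V$ are the points outside $B(F)$. A node $x$ is \emph{covered} by $F$ if $B(x)$ contains no hole of $F$.
\end{definition}

A code of size $H-k$ has $k\vol$ holes, and hence covers all but at most $k\vol^2$ nodes.

\subsection{Intersections of Lee Balls}

For adjacent nodes at distance $j$ we put $w(x,y):=n^{1-\lceil j/2\rceil}$, and for all other pairs $w(x,y):=0$. We write $w(X,Y)$ for the sum over $X\times Y$. Note that $w(x,y)\le1$, and that for $t=1$ the number $w(x,Y)$ counts the neighbours of $x$ in $Y$.

\begin{lemma}\label{lem:inter}
There is a constant $c_0>0$ such that the following hold.
\begin{enumerate}
\item[(i)] If $x\ne y$, then $|B(x)\cap B(y)|\le \vol\, w(x,y)/(c_0n)$. In particular, $w(x,F)\ge c_0n$ whenever $x\notin F$ is covered by $F$.
\item[(ii)] Let $M$ be a code, $x\in V$, $1\le i\le n$ and $1\le j\le2t$. Then $O(n^{\lceil j/2\rceil-1})$ words $y\in M$ satisfy $\dL(x,y)=j$ and $y_i\ne x_i$.
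\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $j=\dL(x,y)$ and $z\in B(x)\cap B(y)$. Let $a$ be the distance between $z$ and $x$ on the coordinates where $x$ and $y$ agree. Then $j+2a\le2t$, so there are at most $m^j(2n+1)^{t-\lceil j/2\rceil}$ such points $z$.

(ii) Choose a geodesic from $x$ to $y$ whose first step is in coordinate $i$. After $\lceil j/2\rceil$ steps it is in $B(y)$, so these steps determine $y$.
\end{proof}

\begin{remark}\label{rem:t1}
Let $t=1$ and let $x,y$ be adjacent. Then $B(x)\cap B(y)$ has exactly two points, with two exceptions. If $m=3$ and $\dL(x,y)=1$, it has three points, one of which is $x$. If $m\ge5$ and $y=x\pm2e_i$, it has one point. Thus the size of an intersection is not a function of the distance alone, contrary to a lemma in the preprint \cite{WHW}. We do not use the estimates of that paper.
\end{remark}

For $t\ge2$ let $b:=c_0n/2$. For $t=1$ let
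\[
b:=\begin{cases}\lceil (n+1)/2\rceil&\text{if }m=2,\\ n&\text{if }m=3,\\ n+1&\text{if }m\ge4.\end{cases}
\]

\begin{lemma}\label{lem:b}
A node outside $F$ that is covered by $F$ has at least $b$ neighbours in $F$. Two distinct non-adjacent such nodes together have at least $3b/2$ neighbours in $F$.
\end{lemma}

\begin{proof}
For $t\ge2$ both claims follow from Lemma \ref{lem:inter}(i). For $t=1$ the first follows from Remark \ref{rem:t1}. The proof of Lemma \ref{lem:inter}(i), applied to balls of radius $2$, shows that nodes at distance at least $3$ have $O(1)$ common neighbours. This gives the second claim.
\end{proof}

Balls whose centers are locally few overlap very little on average. We call $W\subseteq V$ \emph{thin} if every ball of radius $2t\ell$ contains fewer than $2^\ell$ points of $W$.

\begin{lemma}\label{lem:thin}
Let $W$ be thin and $B(X,2t)\subseteq W$. Then
\begin{enumerate}
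\item[(i)] $w(X,X)=\tO(n|X|)$,
\item[(ii)] $w(X,Y)=\tO(|X|+|Y|)$ for every code $Y$.
\end{enumerate}
\end{lemma}

The proof is given in the appendix.

\subsection{Random Lexicographic Orders}

Choose uniformly and independently an ordering $\pi$ of the coordinates and, for each coordinate $i$, a sign $\epsilon_i$ and an element $z_i\in\Zm$. Put $\sigma_i(a):=\epsilon_ia+z_i$, read as an integer in $\{0,\dots,m-1\}$. The \emph{leading coordinate} of $x\ne y$ is the $\pi$-first coordinate $i$ with $x_i\neq y_i$, and we write $y\prec x$ if $\sigma_i(y_i)<\sigma_i(x_i)$. This defines one of at most $e^{O(n\log n)}$ linear orders on $V$. The reflection $a\mapsto x_i+y_i-a$ exchanges $x_i$ and $y_i$, so $y\prec x$ has probability $1/2$ for every $\pi$.

\begin{definition}
Given a code $M$, a node $x\notin M$ is \emph{exposed} if $w(x,\{y\in M:y\prec x\})\le3\Delta$. Let $p$ be the largest probability that $x$ is exposed, over all codes $M$ and all $x\notin M$ covered by $M$ (with $p=0$ if there is no such pair). We set
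\[
E:=nm^np+n\log n .
\]
\end{definition}

\begin{lemma}\label{lem:order}
Let $M$ be a code and $x\notin M$.
\begin{enumerate}
\item[(i)] If $w(x,M)>\tau$, then $x$ is exposed with probability at most $e^{-c\,w(x,M)}$. In particular, $E\le e^{-cn}H$.
\item[(ii)] If $t=1$, then $E\le(\gamma_m+o(1))^n$, where $\gamma_2=\sqrt2$, $\gamma_3=\sqrt3$, $\gamma_4=2$ and $\gamma_m=0.99\,m/2$ for $m\ge5$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\pi$, and let $\xi_i$ be the sum of $w(x,y)$ over the words $y\prec x$ of $M$ with leading coordinate $i$. The $\xi_i$ are independent, and they are $O(1)$ by Lemma \ref{lem:inter}(ii). Their sum has mean $w(x,M)/2\ge6\Delta$, so the Chernoff bound gives the first claim. Lemma \ref{lem:inter}(i) then gives $p\le e^{-cn}$. Part (ii) is proved in the appendix.
\end{proof}

\section{The Number of $t$-Lee-Error-Correcting Codes}\label{sec:number}

We first attach to each code a reference code that cannot be improved much by exchanging words.

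\begin{definition}
A code $M$ is \emph{stable} if $|M'|\le|M|+\ell\,|M\setminus M'|$ for every code $M'$. For each code $\mC$ we fix a code $M(\mC)$ that maximizes $|M|-\ell\,|\mC\setminus M|$, and we put
\[
Y(\mC):=\mC\setminus M(\mC),\qquad k(\mC):=H-|M(\mC)| .
\]
\end{definition}

\begin{lemma}\label{lem:stable}
The code $M=M(\mC)$ is stable, and $|N(Y')\cap M|\ge\ell\,|Y'|$ for all $Y'\subseteq Y(\mC)$.
\end{lemma}

\begin{proof}
Stability follows from $|\mC\setminus M'|\le|\mC\setminus M|+|M\setminus M'|$. For the second claim, compare $M$ with the code $(M\setminus N(Y'))\cup Y'$, which contains $\mC\cap M$ and $Y'$.
\end{proof}

For a code $M$, let
\[
R(M):=\{x\notin M: w(x,M)\le\tau\}
\]
be the set of nodes that could almost be added to $M$.

\begin{lemma}(Supersaturation)\label{lem:supersat}
Let $M$ be a code of size $H-k$. Then $|R(M)|\le2k\vol$, and every $X\subseteq R(M)$ with $|X|>4k$ satisfies $w(X,X)\gtrsim n|X|^2/k$.
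\end{lemma}

\begin{proof}
By Lemma \ref{lem:inter}(i), the ball around any $x\in R(M)$ contains at least $\vol/2$ of the $k\vol$ holes of $M$. Each hole lies in $\vol$ balls, which gives the first claim. For a hole $z$, let $\chi(z):=|X\cap B(z)|$. The mean of $\chi$ over the holes is at least $|X|/(2k)\ge2$. By convexity and Lemma \ref{lem:inter}(i),
\[
\frac{\vol|X|^2}{8k}\le\sum_z\chi(z)(\chi(z)-1)\le\frac{\vol\, w(X,X)}{c_0n}.\qedhere
\]
\end{proof}

The next lemma is the heart of the paper. Apart from the term $E$, its bound depends on the deficiency $k$ and not on $H$.

\begin{lemma}(Containers)\label{lem:container}
For every $k\ge0$ there is a collection $\mF_k$ of subsets of $V$ with the following properties.
\begin{enumerate}
\item[(i)] $|\mF_k|\le\exp\big(kn^{-1/5}+O(E)\big)$.
\item[(ii)] Every stable code of size $H-k$ lies in some $F\in\mF_k$, and every $F\in\mF_k$ contains such a code.
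\item[(iii)] $w(x,F)\le2\Delta$ for all $F\in\mF_k$ and $x\in F$.
\end{enumerate}
\end{lemma}

The containers come from the following procedure, followed by a small repair.

\begin{algorithm}\label{alg}
The input is an order $\prec$ on $V$ and a set of forbidden nodes.
\begin{enumerate}
\item[i)] Scan $V$ in increasing order. Accept $x$ if it is not forbidden and the set $A$ of nodes accepted so far satisfies $w(x,A)\le2\Delta$.
\item[ii)] With $A$ the set of all accepted nodes, output $F_0:=\{x\in A:w(x,A)\le2\Delta\}$.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Lemma \ref{lem:container}]
Let $M$ be a stable code of size $H-k$ and $R:=R(M)$. We record data that determine a container for $M$. The \emph{cost} of an item is the logarithm of the number of its possible values, given the earlier items.

\smallskip\noindent\emph{Step 1: Splitting $R$.}
Let $\rho:=2t\ell+6t$. Choose a maximal set $Z$ such that the balls $B(z,\rho)$, $z\in Z$, are disjoint and each contains at least $n^{t+2}$ points of $R$. By Lemma \ref{lem:supersat} we have $|Z|=O(k/n^2)$, so recording $Z$ costs $O(k/n)$. Put
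\[
R_1:=R\cap B(Z,3\rho),\qquad R_2:=R\setminus R_1 .
\]
A ball of radius $\rho$ with at least $n^{t+2}$ points of $R$ meets some $B(z,\rho)$, and hence lies in $B(Z,3\rho)$. So every ball of radius $\rho$ contains fewer than $n^{t+2}$ points of $R_2$. Since $n^{t+2}(2n+1)^{6t}<2^\ell$, the set $B(R_2,6t)$ is thin. Thus Lemma \ref{lem:thin} applies to every $X\subseteq B(R_2,4t)$.

\smallskip\noindent\emph{Step 2: Large clusters.}
We construct a set $D$, disjoint from $M$, with
\begin{equation}\label{eq:heavy}
w(u,R_1\setminus D)\le\Delta\quad\text{for all }u\in M.
\end{equation}
Start with $D=\emptyset$, and write $X$ for the current set $R_1\setminus D$.

While $|X|>4k$, Lemma \ref{lem:supersat} gives $x\in X$ and $1\le j\le2t$ such that the sphere $\Sigma$ of radius $j$ around $x$ contains a fraction $f\gtrsim n^{\lceil j/2\rceil}/k$ of $X$. Record $x$, $j$ and $\Sigma\cap M$, and add $\Sigma\setminus M$ to $D$. Since $x\in R$, this round records at most $1+\tau n^{\lceil j/2\rceil-1}=O(fk\tau/n)$ points. The set $X$ has size at most $2k\vol$ initially and more than $4k$ before the last round, so the fractions $f$ sum to at most $1+\log\vol$. These rounds therefore record $\tO(kn^{-1/4})$ points.

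Next, while some $u\in M$ has $w(u,X)>\Delta$, record $u$ and add $N(u)$ to $D$. Each such round removes more than $\Delta$ nodes from $X$, so there are at most $4k/\Delta$ of them. Now \eqref{eq:heavy} holds.

The set $D$ is determined by $2t+2$ sets: the centers used with each radius, the words of $M$ found on the spheres, and the nodes $u$. They have size $\tO(kn^{-1/4})$ and lie in the known set $B(Z,3\rho+2t)$, which has at most $ke^{O(\log^3n)}$ elements. Hence $D$ costs $\tO(kn^{-1/4})$.

\smallskip\noindent\emph{Step 3: Small defects.}
Lemmas \ref{lem:thin}(i) and \ref{lem:supersat} together give $|R_2|=\tO(k)$. Define
\[
M_1:=\{u\in M:w(u,R_2)>\Delta\},\qquad X_1:=\{x\in V\setminus M:w(x,M_1)>\Delta\}.
\]
Then $M_1\subseteq B(R_2,2t)$ and $X_1\subseteq B(R_2,4t)$. Lemma \ref{lem:thin}(ii) gives $\Delta|M_1|=\tO(|R_2|+|M_1|)$ and $\Delta|X_1|=\tO(|X_1|+|M_1|)$, so
\[
|M_1|=\tO(k/\Delta),\qquad |X_1|=\tO(k/\Delta^2).
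\]
We do not record $M_1$. We record $X_1$ as a subset of $V$, at cost $\tO(kn/\Delta^2)=\tO(kn^{-1/3})$.

\smallskip\noindent\emph{Step 4: The scan.}
Let $X_2$ be the set of exposed nodes outside $M\cup R$. Treating covered and uncovered nodes separately, Lemma \ref{lem:order}(i) bounds the expectation of $|X_2|$ by $m^np+k\vol^2e^{-c\tau}$. Fix an order for which $|X_2|$ is at most this bound. Recording the order and $X_2$ costs $O(E+k/n)$.

Run Algorithm \ref{alg} with the forbidden set $D\cup X_1\cup X_2$. We claim that
\begin{equation}\label{eq:sandwich}
M\setminus M_1\subseteq F_0\subseteq A\subseteq M\cup(R\setminus D).
\end{equation}
We prove the two inclusions for $A$ by induction along the order. A word $u\in M\setminus M_1$ is not forbidden and satisfies
\begin{equation}\label{eq:low}
w\big(u,M\cup(R\setminus D)\big)\le w(u,R_1\setminus D)+w(u,R_2)\le2\Delta,
\end{equation}
so it is accepted. Now let $x\notin M\cup R$ be a node that is not forbidden. The earlier words of $M$ have weight more than $3\Delta$ at $x$, and at most $\Delta$ of this comes from $M_1$. The other earlier words were accepted, so $x$ is rejected. This completes the induction. By \eqref{eq:low}, the second stage of the algorithm removes no word of $M\setminus M_1$.

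\smallskip\noindent\emph{Step 5: The repair.}
It remains to record $M_0:=M\setminus F_0\subseteq M_1$. Let $\Lambda$ consist of the holes of $F_0$ and the non-isolated nodes of $G[F_0]$. This set is determined by the data recorded so far. By \eqref{eq:sandwich}, there are at most $\vol(k+|M_1|)$ holes, and the non-isolated nodes lie in $B(R,2t)$. Hence $|B(\Lambda,2t)|\le kn^{O(1)}$, and recording $M_0\cap B(\Lambda,2t)$ costs $\tO(k/\Delta)$.

Let $M_2:=M_0\setminus B(\Lambda,2t)$ and $X_3:=N(M_2)\cap F_0\subseteq B(R_2,4t)$. The nodes of $X_3$ are isolated in $G[F_0]$ and lie outside $M$. So $(M\cap F_0)\cup X_3$ is a code, and stability gives $|X_3|\le(\ell+1)|M_0|=\tO(k/\Delta)$. Every word of $M_2$ is covered by $F_0$. Lemmas \ref{lem:inter}(i) and \ref{lem:thin}(ii) therefore give
\[
c_0n|M_2|\le w(X_3,M_2)=\tO(|X_3|+|M_2|).
\]
Thus $|M_2|=\tO(k/(n\Delta))$, and recording $M_2$ as a subset of $V$ costs $\tO(k/\Delta)$.

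Finally, put $F:=(F_0\setminus N(M_0))\cup M_0$. This set contains $M$. It satisfies (iii), because $F_0$ does and the words of $M_0$ are isolated in $G[F]$. Let $\mF_k$ be the collection of all sets obtained in this way. The costs add up to $\tO(kn^{-1/4})+O(E)$, which proves (i).
\end{proof}

We now count the codes that belong to each container. The weights in the following statement will also give us codes of a fixed size and the typical structure.

\begin{proposition}\label{prop:sum}
Let $\lambda,\zeta$ lie in a fixed compact subset of $(0,\infty)$, on which the constants may depend, and put $\mu:=(m^n-H)\lambda(1+\lambda)^{-b}$. There is a constant $c_1>0$ such that
\[
\sum_{\mC}\lambda^{|\mC|}\,\zeta^{|Y(\mC)|}\,e^{c_1k(\mC)/\ell}\le(1+\lambda)^H\exp\Big(\big(1+O(e^{-cn})\big)\zeta\mu+O(E)\Big),
\]
where the sum is over all codes.
\end{proposition}

\begin{proof}
Fix $k$ and $F\in\mF_k$. We bound the sum $\Xi_F$ of $\lambda^{|\mC|}\zeta^{|Y(\mC)|}$ over the codes with $k(\mC)=k$ and $M(\mC)\subseteq F$.

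Take a maximal matching of $G[F]$, with $\nu$ edges and node set $T$. Every edge of $G[F]$ meets $T$. By Lemmas \ref{lem:inter}(i) and \ref{lem:container}(iii), the sizes of the pairwise intersections of the balls around $F$ sum to $O(\nu\Delta\vol/n)$. Hence
\[
|F|\le H+O(\nu n^{-1/3}).
\]
Comparing the code $F\setminus T$ with a stable code of size $H-k$ inside $F$, we also get
\[
|F|\le H-k+3\ell\nu .
\]
Average these bounds with weights $1-\varepsilon/\ell$ and $\varepsilon/\ell$, where $\varepsilon>0$ is a small constant. This gives $|F|\le H-\varepsilon k/\ell+4\varepsilon\nu$. So the sum of $\lambda^{|I|}$ over the sets $I\subseteq F$ containing no edge of the matching is
\begin{equation}\label{eq:inside}
\Phi:=(1+\lambda)^{|F|}\left(\frac{1+2\lambda}{(1+\lambda)^2}\right)^{\nu}\le(1+\lambda)^He^{-2c_1(k/\ell+\nu)}
\end{equation}
for some $c_1>0$.

Put $\eta_0:=(1+\lambda)/(1+2\lambda)<1$. Let $\eta(u):=\eta_0$ for $u\in T$ and $\eta(u):=1/(1+\lambda)\le\eta_0$ for $u\in F\setminus T$. If the sets $I$ must also avoid some $U\subseteq F$, their total weight is at most $\Phi\prod_{u\in U}\eta(u)$. This is checked separately on each unmatched node and each edge of the matching. Since $\mC\cap M(\mC)$ avoids $N(Y(\mC))$, we obtain
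\[
\Xi_F\le\Phi\sum_Y\phi(Y),\qquad \phi(Y):=(\lambda\zeta)^{|Y|}\prod_{u\in N(Y)\cap F}\eta(u).
\]
By Lemma \ref{lem:stable}, it suffices to sum over the codes $Y$ all of whose subsets $Y'$ satisfy $|N(Y')\cap F|\ge\ell|Y'|$. Call a nonempty such code a \emph{polymer} if it is connected when nodes at distance at most $4t$ are joined. The components of $Y$ are polymers with disjoint neighbourhoods, so
\[
\sum_Y\phi(Y)\le\exp\Big(\sum_{Y'\text{ polymer}}\phi(Y')\Big).
\]
Traversing a spanning tree shows that a given node lies in at most $n^{O(j)}$ polymers of size $j$.

Call a node \emph{regular} if it lies outside $F$, is covered by $F$ and has no neighbour in $T$. Every node of a polymer has a neighbour in $F$. If such a node is not regular, then it is uncovered or lies in $B(T,2t)$, which leaves at most $n^{O(1)}(k+\nu)$ possibilities. We distinguish three kinds of polymers.
\begin{itemize}
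\item Those with a node that is not regular contribute at most
\[
n^{O(1)}(k+\nu)\sum_{j\ge1}n^{O(j)}\eta_0^{\ell j}\le(k+\nu)/n .
\]
\item There are at most $m^n-H+k$ regular nodes. By Lemma \ref{lem:b}, the regular singletons contribute at most $\zeta\mu+k/n$.
\item By Lemma \ref{lem:b}, a polymer of $j\ge2$ regular nodes has at least $\max\{3b/2,\ell j\}\ge6b/5+\ell j/5$ neighbours in $F$, none of them in $T$. These polymers contribute at most
\[
m^n(1+\lambda)^{-6b/5}\sum_{j\ge2}n^{O(j)}(1+\lambda)^{-\ell j/5}=O(e^{-cn}\mu).
\]
\end{itemize}
Together with \eqref{eq:inside} this gives
\[
\Xi_F\le(1+\lambda)^H\exp\big((1+O(e^{-cn}))\zeta\mu-2c_1k/\ell+2k/n\big).
\]
Multiply by $e^{c_1k/\ell}$ and sum over $F\in\mF_k$. Since $n^{-1/5}+2/n\le c_1/\ell$, the terms of the exponent that involve $k$ have a nonpositive sum. Summing over the at most $H+1$ values of $k$ adds $O(n)$ to the exponent.
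\end{proof}

\begin{theorem}\label{thm:general}
For fixed $m\ge2$ and $t\ge1$ there is $c>0$ such that, for all sufficiently large $n$,
\[
\log_2i_m(n,t)\le H-\frac{c}{\log^2n}\big(H-A_m(n,2t+1)\big)+e^{-cn}H .
\]
\end{theorem}

\begin{proof}
Take $\lambda=\zeta=1$ in Proposition \ref{prop:sum}. Every code has $k(\mC)\ge H-A_m(n,2t+1)$, and both $\mu$ and $E$ are at most $e^{-cn}H$.
\end{proof}

\section{Counting Single-Error-Correcting Codes}\label{sec:single}

In this section $t=1$. We call $n$ a \emph{perfect length} if $H$ is an integer. For $m=2$ this means that $n+1$ is a power of $2$. For $m\ge3$ it means that every prime factor of $2n+1$ divides $m$, so there are infinitely many perfect lengths whenever $m$ has an odd prime factor. These are exactly the lengths at which a perfect code exists, by a well-known construction (see \cite{GW,AHM}) that we recall in the next proof.

\begin{lemma}\label{lem:perfect}
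At every perfect length there is a perfect code $P$ such that each node outside $P$ has exactly $b$ neighbours in $P$.
\end{lemma}

\begin{proof}
For $m=2$ take the Hamming code. For $m\ge3$, let $\Gamma$ be an abelian group of order $2n+1$ with squarefree exponent, which then divides $m$. Write its nonzero elements as $\pm g_1,\dots,\pm g_n$. The homomorphism $x\mapsto\sum x_ig_i$ is bijective on every ball of radius $1$, so its kernel $P$ is perfect.

For $x\notin P$, the balls around the neighbours of $x$ in $P$ partition $B(x)$. By Remark \ref{rem:t1} all parts have size $2$, with the following exceptions. For $m=3$ exactly one part has size $3$. For $m\ge5$ the parts of size $1$ come from codewords $x\pm2e_i$, and there is exactly one of these because doubling permutes $\Gamma\setminus\{0\}$. For $m=4$ there is no perfect length. In each case the number of parts is $b$.
\end{proof}

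Let $i_m(n,1;S)$ be the number of codes of size $S$.

\begin{theorem}\label{thm:size}
Fix $m\ge2$ and let $n$ run through the perfect lengths. Let $S=\beta H$ be an integer, with $\beta=\beta(n)$ bounded away from $0$ and $1$. Then
\[
\log i_m(n,1;S)=\log\binom HS+\big(1+O(e^{-cn})\big)(m^n-H)\beta(1-\beta)^{b-1}+O(E),
\]
where $E\le(\gamma_m+o(1))^n$ as in Lemma \ref{lem:order}.
\end{theorem}

\begin{proof}
Let $\lambda:=\beta/(1-\beta)$, so that $\mu=(m^n-H)\beta(1-\beta)^{b-1}$. The largest term in the expansion of $(1+\lambda)^H$ is $\binom HS\lambda^S$. Hence Proposition \ref{prop:sum} with $\zeta=1$ gives the upper bound.

For the lower bound, take $P$ from Lemma \ref{lem:perfect} and put $j:=\lfloor\mu\rfloor$. Choose a code $Y\subseteq V\setminus P$ of size $j$, and then any $S-j$ words of $P\setminus N(Y)$. Different choices give different codes, so
\[
i_m(n,1;S)\ge\frac{(m^n-H-j(2n+1)^2)^j}{j!}\binom{H-bj}{S-j}.
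\]
Moreover,
\[
\binom{H-bj}{S-j}\ge\binom HS\Big(\beta-\frac jH\Big)^j\Big(1-\beta-\frac{bj}H\Big)^{(b-1)j}.
\]
Since $j/H$ is exponentially small, we get $i_m(n,1;S)\ge\binom HS\big((1-O(e^{-cn}))\mu\big)^j/j!$. By Stirling's formula, $\log(\mu^j/j!)\ge\mu-O(n)$.
\end{proof}

We arrive at the main result.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(i)] Let $m\ge5$ be fixed. As $n\to\infty$,
\[
i_m(n,1)\le2^{m^n/(2n+1)}\exp\left(\big(1+O(e^{-cn})\big)\frac n{2n+1}\Big(\frac m2\Big)^n\right),
\]
and equality holds along the perfect lengths.
\item[(ii)] As $n\to\infty$ we have $\log_2i_2(n,1)\le\frac{2^n}{n+1}+2^{n/2+o(n)}$, and equality holds along the lengths $n=2^r-1$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the upper bounds take $\lambda=\zeta=1$ in Proposition \ref{prop:sum}, so that $\mu=(m^n-H)2^{-b}$. If $m\ge5$, then $\mu=\frac n{2n+1}(m/2)^n$, and Lemma \ref{lem:order}(ii) gives $E=O(e^{-cn}\mu)$. If $m=2$, then $\mu=\Theta(2^{n/2})$ and $E\le2^{n/2+o(n)}$. At a perfect length, the lower bound in the proof of Theorem \ref{thm:size} with $S=\lfloor H/2\rfloor$ gives in both cases
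\[
\log i_m(n,1)\ge H\log2+\big(1-O(e^{-cn})\big)\mu-O(n).\qedhere
\]
\end{proof}

The second term is also the number of words by which a typical code fails to extend to an almost perfect one.

\begin{theorem}\label{thm:typical}
Fix $m\ge5$, let $n$ run through the perfect lengths and put $\mu:=\frac n{2n+1}(m/2)^n$. With probability tending to $1$, a uniformly random single-error-correcting code $\mC\subseteq\Zm^n$ has the following properties.
\begin{enumerate}
\item[(i)] Some code $M$ with $|M|\ge H-e^{-cn}\mu$ satisfies $|\mC\setminus M|=(1+o(1))\mu$.
\item[(ii)] Every code $M'$ with $|M'|\ge H-\mu$ satisfies $|\mC\setminus M'|\ge(1-o(1))\mu$.
\end{enumerate}
\end{theorem}

\begin{proof}
Dividing the bound of Proposition \ref{prop:sum} for $\lambda=1$ by the count in Theorem \ref{thm:main}(i), we find for each fixed $\zeta>0$ that
\[
\mathbb{E}\Big[\zeta^{|Y(\mC)|}e^{c_1k(\mC)/\ell}\Big]\le\exp\big((\zeta-1)\mu+O(e^{-cn}\mu)\big).
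\]
Markov's inequality with $\zeta=1$ gives $k(\mC)\le e^{-cn}\mu$ with high probability, for a smaller $c$. With $\zeta=1\pm\varepsilon$ it shows that $|Y(\mC)|$ lies between $(1-\varepsilon)\mu$ and $(1+\varepsilon)\mu$ with high probability, because $\zeta-1-\zeta\log\zeta<0$ for $\zeta\ne1$. This proves (i) with $M=M(\mC)$. If $|M'|\ge H-\mu$, the definition of $M(\mC)$ gives $|\mC\setminus M'|\ge|Y(\mC)|-\mu/\ell$, which is (ii).
\end{proof}

For binary codes we obtain the exponential order of the second term at every fixed density.

\begin{corollary}\label{cor:binary}
Let $m=2$ and $n=2^r-1\to\infty$. Fix $0<\beta<1$ and let $S=\lfloor\beta H\rfloor$. Then
\[
\log i_2(n,1;S)-\log\binom HS=\begin{cases}(1+o(1))\,2^n\beta(1-\beta)^{(n-1)/2}&\text{if }\beta<1/2,\\[2pt] 2^{n/2+o(n)}&\text{if }\beta\ge1/2.\end{cases}
\]
\end{corollary}

\begin{proof}
Theorem \ref{thm:size} gives everything except the lower bound for $\beta\ge1/2$. Let $n':=(n-1)/2$ and let $P'$ be the Hamming code of length $n'$. Vasil'ev \cite{Vas} showed that for every function $f\colon P'\to\mathbb{Z}_2$ the set
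\[
\Big\{\Big(u,\;u+v,\;f(v)+\sum_iu_i\Big):u\in\mathbb{Z}_2^{n'},\ v\in P'\Big\}
\]
is a perfect code. Each of these $2^{|P'|}$ codes has at least $2^{n'}$ words outside any other one. So the proportion of its $S$-subsets that lie in another one is at most $2^{|P'|}(1-S/H)^{2^{n'}}\le1/2$. Therefore $i_2(n,1;S)\ge2^{|P'|-1}\binom HS$, where $|P'|=2^{n'}/(n'+1)$.
\end{proof}

\section{Concluding Remarks}\label{sec:concl}

Two effects compete for the second term: the words outside the reference code, and the choice of the reference code itself. For $m\ge5$ the first effect is exponentially larger, which is why \eqref{eq:main} has an exact constant. For $m=2$ they have the same exponential order, and we determine only this order for the total count. We do not know whether $\log i_2(n,1)-H\log2\sim2^{(n-1)/2}$ at the perfect lengths. For $m=3$ and perfect lengths, our bounds place the second term between $(3/2)^{n+o(n)}$ and $3^{n/2+o(n)}$.

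For $t\ge2$, and for lengths that are not perfect, we prove only upper bounds. Theorem \ref{thm:general} shows that there are fewer than $2^H$ codes unless some code comes within a factor $1-e^{-cn}$ of the sphere packing bound. A two-term formula in those cases would need much more precise knowledge of the densest codes.

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:thin}]
We begin with a local form of the standard halving argument. We claim that for every nonempty $U\subseteq W$ there are $u\in U$ and a set $J$ of fewer than $\ell$ coordinates such that every neighbour of $u$ in $U$ differs from $u$ somewhere on $J$.

Suppose not. We show by induction on $s\le\ell$ that, for all $u\in U$ and $|J|\le\ell-s$, at least $2^s$ points of $U\cap B(u,2ts)$ agree with $u$ on $J$. This is clear for $s=0$. For $s\ge1$, take a neighbour $u'\in U$ that agrees with $u$ on $J$, and a coordinate $i$ with $u_i\ne u'_i$. The induction hypothesis for $u$ and for $u'$, with $J\cup\{i\}$, gives two disjoint sets of $2^{s-1}$ points. The case $s=\ell$ contradicts thinness, and the claim follows.

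Applying the claim repeatedly, we list $W$ so that each $u$ has a set $J_u$ of fewer than $\ell$ coordinates on which no later neighbour agrees with $u$. Call a unit step inside $W$ \emph{ascending} if it leads to a later point, and \emph{descending} otherwise. At most $2\ell$ ascending steps leave any point. So there are $\tO(n^a)$ walks in $W$ of length at most $2t$ that start at a given point and have at most $a$ descending steps.

Consider the pairs $(x,y)\in X\times Y$ at distance $j$, where $1\le j\le2t$ and $Y$ is arbitrary for the moment. A geodesic between $x$ and $y$ lies in $W$, and in one of its two directions it has at most $\lfloor j/2\rfloor$ descending steps. Hence there are $\tO(n^{\lfloor j/2\rfloor}(|X|+|Y|))$ such pairs. This proves (i), and it settles the odd distances in (ii).

Now let $Y$ be a code and $j=2s$. We must bound the number of pairs by $\tO(n^{s-1}(|X|+|Y|))$. If $x$ is listed before $y$, then they differ on $J_x$, and Lemma \ref{lem:inter}(ii) leaves $\tO(n^{s-1})$ words $y$ for each $x$.

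If $y$ is listed before $x$, choose a geodesic from $y$ to $x$ whose first step is in a coordinate of $J_y$. If at most $s-1$ of the other $2s-1$ steps descend, there are $\tO(n^{s-1})$ possibilities for each $y$. Otherwise at most $s-1$ of them ascend. Then the first $s$ steps of the reversed geodesic include at most $s-1$ descending ones. These $s$ steps end in $B(y)$ and so determine $y$. This leaves $\tO(n^{s-1})$ possibilities for each $x$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:order}(ii)]
Let $t=1$, and let $x\notin M$ be covered by the code $M$. For $y\in M\cap N(x)$, let $s(y)\le2$ be the number of points of $B(x)\setminus\{x\}$ in $B(y)$. These numbers sum to $\vol-1$. If $y_i\ne x_i$, then $B(y)$ contains $x+e_i$ or $x-e_i$. So at most two of these words differ from $x$ in a given coordinate, and at most one if $m=2$.

If $x$ is exposed, then $x$ precedes all words of some set $Q\subseteq M\cap N(x)$ that omits at most $3\Delta$ words. There are $e^{o(n)}$ such sets, so it suffices to bound the probability for a fixed $Q$. Given $\pi$, let $Q_i$ consist of the words of $Q$ with leading coordinate $i$, and put $s_i:=\sum_{y\in Q_i}s(y)$. Then $\sum_is_i\ge\vol-1-6\Delta$. The conditional probability that $x$ precedes $Q$ is $\prod_ip_i$, where $p_i$ is the probability that $x$ precedes $Q_i$.

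If $Q_i$ is empty, then $p_i=1$. If $|Q_i|=1$, then $p_i=1/2\le2^{-s_i/2}$. If $|Q_i|=2$, then the $i$-th entries of the two words are $x_i+a$ and $x_i-a'$ with $a,a'\in\{1,2\}$. The value $2$ is needed only for $m\ge5$ and a word $x\pm2e_i$, which has $s(y)=1$. Hence $s_i\le6-a-a'$. For $x$ to precede both words we need $\sigma_i(x_i)<a'$ when $\epsilon_i=1$, and $\sigma_i(x_i)<a$ when $\epsilon_i=-1$. Therefore
\[
p_i\le\frac{a+a'}{2m}\le\begin{cases}3^{-s_i/4}&\text{if }m=3,\\ 2^{-s_i/2}&\text{if }m=4,\\ 0.85\cdot2^{-s_i/2}&\text{if }m\ge5.\end{cases}
\]
Multiplying over $i$, we get $p\le2^{-n/2+o(n)}$ for $m=2$, $p\le3^{-n/2+o(n)}$ for $m=3$, and $p\le2^{-n+o(n)}$ for $m=4$.

For $m\ge5$ the conditional probability is at most $2^{-n+o(n)}\,0.85^{K}$, where $K$ is the number of coordinates with $|Q_i|=2$. No ball other than $B(x)$ contains both $x+e_i$ and $x-e_i$. So in at least $n-6\Delta$ coordinates $i$, exactly two words of $Q$ differ from $x$. For such an $i$, let $I_i$ be the set of at most three coordinates in which one of these two words differs from $x$. The sets $I_i$ are closed neighbourhoods in a graph of maximum degree at most $2$ on the coordinates, so each meets at most four others. We can thus choose at least $(n-6\Delta)/5$ of them that are pairwise disjoint.

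For the chosen sets, the events that $i$ is $\pi$-first in $I_i$ are independent. Each has probability at least $1/3$ and implies $|Q_i|=2$. Hence $\mathbb{E}[0.85^K]\le0.95^{(n-6\Delta)/5}$. Since $0.95^{1/5}<0.99$, we obtain $m^np\le(0.99\,m/2)^n$ for large $n$.
\end{proof}

\end{document}
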